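# THE PRICE OF COVERAGE SETS THE RATIO: COMPETITIVE CONSOLIDATION INTO A GROWING STORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that moves classes from its context into its weights can keep them aligned by replaying every stored class at each write. Such *covering* writes are known to admit a constant competitive ratio when their price does not depend on the size of the store. We determine how far that guarantee extends.

Let a write that leaves $s$ classes in the store cost $f(s)$, with $f$ positive and nondecreasing. We work in continuous time and compare against the best offline schedule of covering writes at the same prices. If written classes are never evicted, a ratio independent of the number of classes exists if and only if $f$ is bounded. For doubling prices, $f(2s)=O(f(s))$, and a known bound $n$ on the number of classes, we find the optimal deterministic and randomized ratios up to constant factors. At $f(s)=s^p$ the ratio is $\Theta(n^{p/(p+1)})$ when query rates vary over time, and $\Theta(n^{p/(2p+1)})$ when each class is queried at a constant rate. Letting the policy evict leaves the first bound unchanged and reduces the second to at most $10$. The first lower bound also holds against partial replay and unanchored writes, on almost every placement of the class means, provided that a fit on $s$ classes costs at least $f(s)$.

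## 1 INTRODUCTION

An agent with two memories can serve a class from its context, paying *rent* on every query, or *write* it into its weights. Anonymous (2026) prices this choice for a linear head on frozen features. Classes fitted in separate batches end up in separate reference frames, and a policy that never revises a frame has no finite competitive ratio. If every write replays every written class, the frames agree. The problem then becomes TCP acknowledgment, and the break-even rule has ratio $2$ in the fine-granularity limit.

That positive result, their Proposition 5, assumes that a covering write costs the same however much it covers. The same paper's measured cost model is quadratic in the number of classes fitted. It places growing prices outside all of its theorems and studies them by experiment, where break-even's worst observed ratio rises from $2.20$ to $3.81$. This leaves open whether a growing price costs only a larger constant.

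We show that, without eviction, no constant survives any unbounded price. Each class a policy writes makes all its later writes dearer, so it must decide which classes to admit before it knows how many writes remain. For doubling prices the cost of this decision is given by two numbers,

$$\alpha=\min\{m\ge1:\ m\,f(m)\ge f(n)\},\qquad \beta=\min\{m\ge1:\ m\,f(m^2)\ge f(n)\}, \tag{1}$$

where $m$ ranges over the integers.

| Demand | Policy never evicts | Policy may evict |
|---|---|---|
| Varying rates | $\Theta(\alpha)$ | $\Theta(\alpha)$ |
| Steady rates | $\Theta(\beta)$ | at most $10$ |

Table 1: Optimal ratios, deterministic or randomized, for a doubling price and a known bound of $n$ classes. The benchmark is the best covering schedule without eviction. Hidden factors depend only on the doubling constant.

**The model.** Classes arrive over time and accrue rent until they are written. A policy chooses when to write and which classes to add. The offline optimum pays the same price function, evaluated on its own store. Class geometry matters only when a policy fits less than its whole store.

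**Contributions.** (1) *A dichotomy* (Section 4): covering writes without eviction admit a constant ratio exactly when their price is bounded, even under steady demand. (2) *The ratio under steady demand* (Section 5): it is $\Theta(\beta)$ for doubling prices, hence $\Theta(n^{2/5})$ at the quadratic price. (3) *The ratio under varying demand* (Section 6): it is $\Theta(\alpha)$ for doubling prices, hence $\Theta(n^{2/3})$ at the quadratic price. On generic geometry no mixture of write operators, priced by the number of classes fitted, improves the order. (4) *An escape under steady demand* (Section 7): with eviction, a deterministic policy is $10$-competitive for every nondecreasing price.

## 2 RELATED WORK

**Consolidation.** The operators, the rent and the misalignment charge are those of Anonymous (2026), the closest earlier work. Our Lemma 2 borrows the two-stream format of their Theorem 4. There an early write is punished through the frame it freezes. In our lemma all frames agree, and an early write is punished through the size of the store.

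**Online problems with delay.** Break-even and its interval analysis are due to Dooly et al. (2001). Bhore et al. (2026) generalize the delay cost at a fixed acknowledgment price, and Naor & Tsachor (2026) study joint replenishment with varying opening costs. Our price is set by the policy's own earlier writes.

Non-clairvoyant joint replenishment has an $\Omega(\sqrt n)$ lower bound (Azar et al., 2017; Le et al., 2023), matched for symmetric subadditive service costs by Ezra et al. (2024). From that line we take the idea of revealing a hidden set of urgent items one at a time, used in Theorem 5. The service price there depends only on the set being served, and clairvoyance restores a constant for the basic problem (Buchbinder et al., 2008). Our prices need not be subadditive, and at polynomial prices clairvoyance leaves a polynomial ratio (Remark 3). Padding a batch with the earliest deadlines, used in Theorem 3, is standard in joint replenishment with deadlines (Bienkowski et al., 2014).

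**Rent-or-buy and rebuilding.** The inner loop of Theorem 6 is the known factor-$4$ doubling strategy for ski rental with many options (Bejerano et al., 2000; see Lotker et al., 2012). Mathieu et al. (2021) analyse data structures whose rebuild cost grows with their contents. There every item must be stored, and queries pay for the number of components, so there is no admission decision.

## 3 THE PRICED WRITE

The *store* is the set of written classes and is initially empty. A class is *pending* if it has arrived and is not in the store.

**Definition 1 (Writes).** A **covering write** adds a nonempty set of pending classes and refits the whole resulting store. An **evicting write** replaces the store by any nonempty set of arrived classes and refits it; dropped classes become pending again. A **local fit** takes a nonempty set $F$ of arrived classes, with positive integer multiplicities, fits their rows and holds all other rows.

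In the terms of Anonymous (2026), covering writes are W1 and fully covering W2. Local fits also include W3 and partially covering W2. Single classes may be written, as in their Appendix F.6. Covering and evicting writes leave the store in one frame and incur no misalignment charge. Unless we say otherwise, policies and schedules use covering writes only.

**Assumption A1 (Costs).** Time is continuous, with a finite horizon. At most $n$ classes arrive. Class $i$ arrives at time $a_i$ and then has demand rate $w_i(t)\ge0$, a step function with finitely many steps. Its demand is paid as rent while it is pending. A covering or evicting write that leaves $s$ classes in the store costs $f(s)$. The function $f$ is positive and nondecreasing on the positive integers, and $f(0)=0$.

Demand is *steady* if each $w_i$ is a positive constant from $a_i$ to the horizon. *Varying* demand is unrestricted. A policy knows $f$, $n$, and the arrivals and rates up to the present, but not the horizon. Arrivals precede writes made at the same instant.

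We write $\mathrm{OPT}$ for the least cost of a covering schedule. A policy's ratio is the supremum of $\mathbb E[\mathrm{cost}]/\mathrm{OPT}$ over instances fixed before its coins are drawn.

**Assumption A2 (Doubling).** For some $D\ge2$, we have $f(2s)\le Df(s)$ for all $s\ge1$.

Assumption A1 is always in force. Assumption A2 is used only where it is named.

*Remark 1 (Discrete rounds).* Continuous time is the fine-granularity limit of the round model, in which each query to a pending class pays $r$. In rounds, our upper bounds hold with an extra factor $1+w^{\max}/f(1)$, where $w^{\max}$ is the largest rent paid in one round. Theorem 5 holds for every $r$. The steady lower bounds hold, up to a factor $2$, once $r$ is small enough in terms of $f$ and $n$ (Appendix A.1).

## 4 NO CONSTANT AT AN UNBOUNDED PRICE

**Theorem 1 (Dichotomy for covering policies).** ***(a)*** *If $f$ is bounded, a deterministic policy has ratio at most $1+\sup f/f(1)$ for every $n$.* ***(b)*** *If $f$ is unbounded, the optimal randomized ratio tends to infinity with $n$, even under steady demand.*

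*In words:* the store-independent price of Anonymous (2026) can be relaxed to a bounded price and no further. Part (b) rests on the following bound.

**Lemma 2 (Slow classes, then waves).** *Let $N,m,b\ge1$ be integers with $2N+mb\le n$, and let $T>0$. Under steady demand, every randomized covering policy has ratio at least*

$$\min\left\{\frac{T}{4f(2N)},\ \frac{m\,f(N+b)}{4T+2m\,f(mb)}\right\}. \tag{2}$$

*Proof idea (Appendix B).* A crowd of $2N$ slow classes accrues demand $T$. A policy that leaves most of them pending loses if the stream stops there. A policy that writes them then meets $m$ waves of urgent classes and must replay the crowd for each wave. The offline schedule rents the crowd and keeps its store small.

*Remark 2 (Flushing everything).* A rule that always writes all pending classes, such as break-even, has ratio at least $f(n)/f(1)$. Let $n$ classes arrive together, one with total demand $f(n)$ and the others with total demand $\varepsilon\to0$. The rule pays at least $f(n)$, while $\mathrm{OPT}\le f(1)+\varepsilon$.

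## 5 STEADY DEMAND

**Theorem 3 (The steady ratio).** *Under Assumption A2 and steady demand, every randomized covering policy has ratio at least $\beta/(12D^2)$. A deterministic covering policy has ratio at most $c_D\beta$, where $c_D$ depends only on $D$.*

*Proof idea (Appendices B and C).* For the lower bound, let the crowd accrue about $\beta f(n)$ and follow it with about $\beta^2$ single arrivals. For the upper bound, the policy tracks an offline value in which the price of the store is inflated by $\beta$. This value tells it how large a store it can justify, and assigns each class a due time. Each write also takes some classes ahead of their due times. Their number is large enough to limit the writes and small enough that mistaken admissions enlarge the store by only a constant factor.

*Remark 3 (Clairvoyance).* Both bounds also hold when rates may vary but each class reveals its whole demand curve on arrival. The upper bound uses steadiness only to compute due times. In the lower bound, let the crowd's demand stop when the waves would begin.

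## 6 VARYING DEMAND

**Theorem 4 (The varying ratio).** *Under Assumption A2 and varying demand, a deterministic covering policy has ratio at most $11D^4\alpha$. Every randomized policy using covering or evicting writes has ratio at least $\alpha/(64D^2)$.*

*Proof idea (Appendix D).* The policy first runs break-even on each class separately. Once the total rent certifies that every schedule with a small store is already expensive, it changes to flushing everything. The lower bound is a special case of the next theorem.

One might hope to avoid the price of coverage by fitting only part of the store. A query to a written class then pays the misalignment charge of Anonymous (2026, Assumption A2), which Appendix D.2 recalls. Call class means in $\mathbb R^d$ *generic* if their norms are pairwise distinct and they satisfy no nontrivial affine relation with rational coefficients. Lebesgue-almost every placement is generic, in every dimension $d\ge1$.

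**Theorem 5 (Local fits do not help).** *Assume A2 and fix any $n$ generic means. Allow a randomized policy to make arbitrary local fits, a fit on $F$ costing at least $f(|F|)$, and to evict classes for free. Under varying demand, its ratio against the covering optimum is at least $\alpha/(64D^2)$.*

*Proof idea (Appendix D.2).* All classes arrive at once, and a random set of about $\alpha$ of them becomes heavily queried, one class at a time. On generic means, the charges stop only when one fit contains all the queried classes. The policy must therefore either fit half of all classes or refit a growing set many times. The optimum writes once.

## 7 EVICTION

**Theorem 6 (Escape under steady demand).** *For every positive nondecreasing $f$, a deterministic policy using evicting writes has ratio at most $10$ under steady demand. It does not need $n$, and the bound holds even against schedules that use evicting writes.*

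*Proof idea (Appendix E).* Treat the classes present as one rent-or-buy instance, with one option for each store size. Restart when the demand of newer classes reaches the offline value of that instance.

*In words:* under steady demand the obstacle is that admission is permanent. Under varying demand the policy also cannot tell which classes will matter, and eviction does not supply that information.

**Corollary 7 (Concrete prices).** *For covering policies, the optimal deterministic and randomized ratios have the following orders as $n\to\infty$.*

| Price $f(s)$ | Varying demand | Steady demand |
|---|---|---|
| $s^p$, fixed $p>0$ | $n^{p/(p+1)}$ | $n^{p/(2p+1)}$ |
| $K+cs$, with $K,c>0$ | $\min\{1+cn/K,\ n^{1/2}\}$ | $\min\{1+cn/K,\ n^{1/3}\}$ |
| $1+\log s$ | $\log n/\log\log n$ | $\log n/\log\log n$ |

This follows by solving (1). The second row charges a fixed amount for each replayed class. The measured cost model of Anonymous (2026, Appendix I.13) is the case $p=2$, where break-even has ratio at least $n^2$ by Remark 2.

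## 8 LIMITATIONS AND OUTLOOK

The bounds are worst-case, and we report no experiments. The matching orders need a doubling price, and the policies that attain them know $n$. We have not optimized the constants. For non-doubling prices we prove the dichotomy and Theorem 6, but no rate.

Except in Theorem 6, the upper bounds compare against covering schedules only. They make no claim against an optimum that evicts or uses local fits. Theorem 5 relies on the fact that any positive misalignment eventually becomes expensive, so its stage lengths depend on the policy and can be very long. The ratio for local fits on streams of bounded length remains open.

## REFERENCES

Anonymous. Revisability buys geometry-independence: Competitive analysis of batched memory consolidation. Submitted to ICLR 2027, 2026.

Yossi Azar, Arun Ganesh, Rong Ge, and Debmalya Panigrahi. Online service with delay. In *STOC*, 2017.

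Yigal Bejerano, Israel Cidon, and Joseph Naor. Dynamic session management for static and mobile users: A competitive on-line algorithmic approach. In *DIAL-M*, 2000.

Sujoy Bhore, Michał Pawłowski, and Seeun William Umboh. Online TCP acknowledgment under general delays. arXiv:2604.13428, 2026.

Marcin Bienkowski, Jarosław Byrka, Marek Chrobak, Łukasz Jeż, Dorian Nogneng, and Jiří Sgall. Better approximation bounds for the joint replenishment problem. In *SODA*, 2014.

Niv Buchbinder, Tracy Kimbrel, Retsef Levi, Konstantin Makarychev, and Maxim Sviridenko. Online make-to-order joint replenishment model: Primal dual competitive algorithms. In *SODA*, 2008.

Daniel R. Dooly, Sally A. Goldman, and Stephen D. Scott. On-line analysis of the TCP acknowledgment delay problem. *Journal of the ACM*, 48:243–273, 2001.

Tomer Ezra, Stefano Leonardi, Michał Pawłowski, Matteo Russo, and Seeun William Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. In *APPROX/RANDOM*, 2024.

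Ngoc Mai Le, Seeun William Umboh, and Ningyuan Xie. The power of clairvoyance for multi-level aggregation and set cover with delay. In *SODA*, 2023.

Zvi Lotker, Boaz Patt-Shamir, and Dror Rawitz. Rent, lease, or buy: Randomized algorithms for multislope ski rental. *SIAM Journal on Discrete Mathematics*, 26(2):718–736, 2012.

Claire Mathieu, Rajmohan Rajaraman, Neal E. Young, and Arman Yousefi. Competitive data-structure dynamization. In *SODA*, 2021.

Joseph Naor and Tomer Tsachor. Tight bounds for paging with delay and joint replenishment with varying opening costs. arXiv:2610.30430, 2026.

## GUIDE TO THE APPENDICES

Appendix A settles conventions and proves a lemma shared by two upper bounds. Appendix B proves the dichotomy and the steady lower bound, and Appendix C the steady upper bound. Appendix D treats varying demand, and Appendix E eviction.

## A CONVENTIONS AND THE HAND-OVER

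### A.1 Optima, additive constants and rounds

Moving a covering write back to the latest arrival time at or before it does not increase the rent or change the sequence of stores. Only finitely many covering schedules write at arrival times, so every minimum over covering schedules below is attained.

Each lower bound compares the policy with an upper bound on $\mathrm{OPT}$ that is at least $f(1)$. Allowing an additive constant $c_0$ in the definition of the ratio therefore lowers these bounds by at most $c_0/f(1)$.

Given an instance in rounds, spread the queries of round $t$ evenly over $[t,t+1)$. Every discrete schedule becomes a continuous one of equal cost. To run a continuous policy in rounds, simulate it on $[t,t+1)$ at the start of round $t+1$. If it wrote in that interval, move to its final store in one write, at the price of its last write. The rents differ only in rounds containing a simulated write. Each such round adds at most $w^{\max}$, and each simulated write costs at least $f(1)$. This gives the factor in Remark 1.

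Our lower-bound instances have integer arrival times and stage lengths, and their comparison schedules write at arrival times. Theorem 5 uses rates $0$ and $r$. In Lemma 2 we may round the rates up to multiples of $r$. For small $r$ this at most doubles $T$, which at most halves (2).

### A.2 Handing over to full flushes

To *hand over* at time $t_0$ is to write all pending classes, and afterwards to do so whenever a further $f(n)$ of rent has accrued.

**Lemma 8 (Hand-over).** *Suppose every covering schedule that holds fewer than $m$ classes at time $t_0$ has paid rent at least $Z>0$ by then. A policy that hands over at $t_0$ pays from then on at most*

$$\left(2+\frac{3f(n)}{f(m)}+\frac{2m\,f(n)}{Z}\right)\mathrm{OPT}.$$

*Proof.* The initial write costs at most $f(n)$. The later writes cut the remaining time into intervals that are open on the left and closed on the right. In each interval the policy pays at most twice its rent, and at most $2f(n)$. All of that rent comes from classes that arrived in the interval. If the optimum does not write there, it pays that rent too. Such intervals therefore cost at most $2\,\mathrm{OPT}$ in total. Charge each other interval to a write of the optimum inside it.

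At most $\mathrm{OPT}/f(m)$ writes of the optimum leave a store of size at least $m$. They are charged at most $2f(n)\,\mathrm{OPT}/f(m)$.

If the optimum holds at least $m$ classes at $t_0$, it has no other later writes. Also $\mathrm{OPT}\ge f(m)$, so the initial write costs at most $f(n)\,\mathrm{OPT}/f(m)$.

Otherwise $\mathrm{OPT}\ge Z$. Each write enlarges the store, so at most $m-1$ writes leave it below size $m$. Their charges and the initial write total at most $2mf(n)\le 2mf(n)\,\mathrm{OPT}/Z$. □

## B THE DICHOTOMY AND THE STEADY LOWER BOUND

*Proof of Lemma 2.* At time $0$, $2N$ slow classes arrive, each with rate $T/(2Nm)$. The *short stream* ends at time $m$. The *long stream* ends at time $2m$. In it, a wave of $b$ new classes, each of rate $f(N+b)$, arrives at each of the times $m,m+1,\dots,2m-1$.

Let $E$ be the event that at least $N$ slow classes are written strictly before time $m$. It has the same probability on both streams.

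Suppose $\Pr[E]\le\frac12$. Outside $E$ the policy pays rent at least $T/2$, so its expected cost on the short stream is at least $T/4$. Writing everything at time $0$ costs $f(2N)$. This gives the first term of (2).

Suppose $\Pr[E]>\frac12$, and consider the long stream on $E$. For a wave arriving at time $t$, there are two possibilities. Either one of its classes stays pending throughout $[t,t+1)$, or a write in that interval completes the wave and leaves at least $N+b$ classes in the store. In both cases the interval costs at least $f(N+b)$. The expected cost is thus at least $mf(N+b)/2$. Renting the slow classes and writing each wave on arrival costs at most $2T+mf(mb)$. This gives the second term. □

*Proof of Theorem 1.* **(a)** Write all pending classes whenever a further $f(1)$ of rent has accrued. The writes cut time into intervals $[0,t_1],(t_1,t_2],\dots$. In an interval with rent $\rho\le f(1)$, the policy pays at most $(1+\sup f/f(1))\rho$. The optimum pays at least $\rho$ there, since it either writes or pays the same rent.

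**(b)** Fix $C\ge1$. We choose $N,m,b$ so that (2), at $T=Cf(2N)$, is at least $C/6$. The bound then holds for all $n\ge2N+mb$. The first term equals $C/4$, so only the second needs attention.

Suppose there is a $\Lambda$ with $f(2N)\le\Lambda f(N)$ for infinitely many $N$. Take $b=1$ and $m=\lceil C^2\Lambda\rceil$. Since $f$ is unbounded, one of those $N$ has $f(N)\ge Cf(m)$. Then $T$ and $mf(m)$ are both at most $mf(N)/C$, so the second term is at least $C/6$.

Otherwise $f(2N)/f(N)\to\infty$, and some $N$ has $f(4N)\ge C^4f(2N)$. For one of $b=2N$ and $b=3N$ we then have $f(N+b)\ge C^2f(b)$. Take that $b$ and $m=1$. Since $f(2N)\le f(b)$, the second term is at least $C^2/(4C+2)\ge C/6$. □

*Proof of Theorem 3, lower bound.* Every ratio is at least $1$, so we may assume $\beta>12D^2$. Put $c=\beta-1$, so that $cf(c^2)<f(n)$. Since $c>D^2$, doubling forces $n>4c^2$.

Take $N=\lfloor n/4\rfloor$, $m=c^2$, $b=1$ and $T=cf(n)$. Then $N\ge1$ and $2N+m\le n$. Since $n\le4(N+1)$, we have $f(N+1)\ge f(n)/D^2$. The first term of (2) is at least $c/4$. The second is at least

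$$\frac{c^2f(n)/D^2}{4cf(n)+2cf(n)}=\frac{c}{6D^2}\ge\frac{\beta}{12D^2}.\qquad□$$

## C THE STEADY UPPER BOUND

Throughout this appendix $C=\beta$, so $Cf(C^2)\ge f(n)$. Fix an optimal schedule.

### C.1 The policy

Call a covering schedule *sparse* if it has at most $2C^2$ writes. Define

$$V(t)=\min_{\sigma\text{ sparse on }[0,t]}\Big\{\text{rent of }\sigma\text{ up to }t\ +\ C\,f\big(\text{size of }\sigma\text{'s store at }t\big)\Big\}.$$

This value depends only on the instance up to $t$, and $V(0)=0$. Truncating a schedule, or extending it without writes, shows that for $t<t'$,

$$V(t)\le V(t')\le V(t)+(t'-t)\sum_iw_i.$$

So $V$ is nondecreasing and continuous.

Let $X_j=2^jCf(1)$, and let $J$ be the least index with $X_J\ge2Cf(n)$. Then $J\ge1$ and $X_J<4Cf(n)$. The policy writes nothing until $V$ reaches $X_0$. For $0\le j<J$, *phase $j$* lasts while $X_j\le V<X_{j+1}$. When $V$ reaches $X_J$, the policy hands over.

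Within a phase of level $X=X_j$, set

$$u=X/C,\qquad k=\max\{s\le n:\ f(s)\le2u\},\qquad \tau=X/k.$$

Here $k\ge1$, because $u\ge f(1)$. Class $i$ is *due* from time $a_i+\tau/w_i$, when its total demand reaches $\tau$. Rent paid in the phase is *early* if its class is not yet due, and *late* otherwise.

A *checkpoint* occurs at the start of the phase, and whenever the late rent since the previous checkpoint reaches $u$. At a checkpoint the policy writes one batch, if it is nonempty, consisting of:

- all pending classes that are due;
- the $q$ other pending classes with the earliest due times, or all of them if there are fewer than $q$. We call these *prefetched*.

A *gap* is the interval $(t',t'']$ between consecutive checkpoints of a phase. It is *stale* if some class left pending at $t'$ is due by $t''$, and *fresh* otherwise. The policy uses $q=\lfloor k/C\rfloor$ while fewer than $C$ fresh gaps of the phase have ended, and $q=\lfloor k/C^2\rfloor$ afterwards. A phase is *light* if it has fewer than $C$ fresh gaps, and *heavy* otherwise.

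All late rent in a fresh gap comes from classes that arrived within the gap. Hence

$$\text{in each fresh gap, every schedule writes or pays rent at least }u. \tag{3}$$

### C.2 One phase

**Lemma 9 (Counts).** *In a phase, the early rent is at most $3X$ and at most $9k$ classes are written. A light phase has at most $4C$ checkpoints, and a heavy phase at most $8C^2$.*

*Proof.* Let $t_1$ be the end of the phase, or the horizon if that comes first. Let $\sigma$ attain $V(t_1)\le2X$. Its store has price at most $2X/C=2u$, and hence size at most $k$. Its rent is at most $2X$, so the classes outside its store have total demand at most $2X$ up to $t_1$. Therefore the early rent is at most $k\tau+2X=3X$, and at most $k+2X/\tau=3k$ classes are due by $t_1$.

Applying (3) to $\sigma$ bounds the number of fresh gaps by $2C^2+2X/u\le4C^2$.

At the start of a stale gap some class was left pending, so exactly $q$ classes were prefetched. Their due times are no later than that of any class left pending. The gap therefore contains the due times of at least $q+1$ classes, including all those prefetched at its start. In a light phase $q+1>k/C$, so there are at most $3C$ stale gaps. In any phase $q+1>k/C^2$, so there are at most $3C^2$. There is one more checkpoint than there are gaps, which gives both checkpoint bounds.

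A class written in the phase and not due by $t_1$ was prefetched at the start of a fresh gap or at the last checkpoint. At most $C$ fresh gaps start with fewer than $C$ fresh gaps ended. The number of classes written is therefore at most

$$3k+C\cdot\frac kC+4C^2\cdot\frac k{C^2}+k=9k.\qquad□$$

Put $\lambda=\lceil\log_2D\rceil$ and $\Gamma=2D^{\lceil\log_2(18\lambda)\rceil}$.

**Lemma 10 (Phase cost).** *A light phase costs at most $(4\Gamma+7)X$, and a heavy phase at most $(8\Gamma+11)CX$.*

*Proof.* Write $u_i,k_i$ for the parameters of phase $i$. We first show that every write of phase $j$ costs at most $\Gamma u_j$. If $k_j=n$, this follows from $f(n)\le2u_j$.

Otherwise $k_0\le\dots\le k_j<n$. For $i+\lambda\le j$,

$$f(2k_i)\le2Du_i\le2u_{i+\lambda}<f(k_{i+\lambda}+1),$$

so $2k_i\le k_{i+\lambda}$. Thus $\sum_{i\le j}k_i\le2\lambda k_j$. By Lemma 9 the store has at most $18\lambda k_j$ classes, and doubling bounds its price by $\Gamma u_j$.

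Each checkpoint accounts for at most $\Gamma u$ of write cost and at most $u$ of subsequent late rent. Multiply by the number of checkpoints, add the early rent, and use $X=Cu$. □

### C.3 Comparison with the optimum

If the optimum is not sparse, at least $C^2$ of its writes leave a store of size at least $C^2$. In that case

$$\mathrm{OPT}\ge C^2f(C^2)\ge Cf(n). \tag{4}$$

If the optimum is sparse, then $V(t)\le C\cdot\mathrm{OPT}$. Since $X_J<4Cf(n)$, in both cases

$$V(t)\le4C\cdot\mathrm{OPT}\quad\text{up to the hand-over}. \tag{5}$$

**Lemma 11 (Heavy phases).** *A heavy phase has $X\le2\,\mathrm{OPT}$.*

*Proof.* Every phase has $X<2Cf(n)$, so (4) settles the case in which the optimum is not sparse. Suppose it is sparse. At the start of the phase, let it have paid rent $\rho$ and hold $s$ classes. Then $\rho+Cf(s)\ge X$.

If $\rho\ge X/2$ we are done. Otherwise $f(s)\ge u/2$, so every later write of the optimum costs at least $u/2$. By (3), it pays at least $u/2$ in each of at least $C$ disjoint fresh gaps. The total is at least $X/2$. □

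*Proof of Theorem 3, upper bound.* While $V<Cf(1)$, the minimizing schedule has an empty store, so $V$ equals the policy's rent. By continuity and (5), the cost before phase $0$ is at most $4C\cdot\mathrm{OPT}$.

The levels double. By (5), the levels of the light phases sum to at most $8C\cdot\mathrm{OPT}$. By Lemma 11, those of the heavy phases sum to at most $4\,\mathrm{OPT}$. Lemma 10 then bounds the cost of all phases by $(64\Gamma+100)C\cdot\mathrm{OPT}$.

At the hand-over, a schedule holding fewer than $C^2$ classes has been sparse so far. Its rent is therefore at least $X_J-Cf(n)\ge Cf(n)$. Lemma 8, with $m=C^2$ and $Z=Cf(n)$, bounds the remaining cost by $(2+3C+2C)\mathrm{OPT}\le7C\cdot\mathrm{OPT}$. The theorem follows with $c_D=64\Gamma+111$. □

## D VARYING DEMAND

### D.1 The upper bound

*Proof of Theorem 4, upper bound.* A class's *meter* is the rent the policy has paid on it. When $s$ classes are written, the threshold is $\theta_s=f(\min\{s+1,\alpha\})$. The policy writes a pending class, alone, when its meter reaches the threshold. Ties are handled one at a time, with the threshold updated after each write. The policy hands over when the total rent reaches $2\alpha f(\alpha)$.

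Let $\rho$ be the total rent and $s$ the store size just before the hand-over, or at the horizon if there is no hand-over. Thresholds never decrease, so every meter is at most $\theta_s\le f(\alpha)$. The $j$-th class written has meter exactly $f(\min\{j,\alpha\})$. It follows that $s\le3\alpha$. The price $f(j)$ of the $j$-th write is then at most $D^2$ times that class's meter. The cost so far is at most $(1+D^2)\rho$.

We claim that $\rho\le2D^2\alpha\cdot\mathrm{OPT}$. Let the optimum's final store be $S^*$, of size $k$. The meters of the classes outside $S^*$ sum to at most $\mathrm{OPT}$, so

$$\rho\le\mathrm{OPT}+k\theta_s. \tag{6}$$

This proves the claim for $k=0$. If $k\ge\alpha$, then $\rho\le2\alpha f(\alpha)\le2\alpha\,\mathrm{OPT}$. For $1\le k<\alpha$, by (6) it suffices to show that $\theta_s\le D^2\,\mathrm{OPT}$.

- If $s<2k$, then $\theta_s\le f(2k)\le Df(k)\le D\,\mathrm{OPT}$.
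- If $s\ge2k$, one of the $k+1$ classes written in positions $s-k,\dots,s$ lies outside $S^*$. So $\mathrm{OPT}\ge f(\min\{s-k,\alpha\})$. Since $s+1\le4(s-k)$, doubling gives $\theta_s\le D^2\,\mathrm{OPT}$.

The claim follows, and the cost before the hand-over is at most $4D^4\alpha\cdot\mathrm{OPT}$.

At the hand-over, a schedule holding fewer than $\alpha$ classes has paid at least the meters of all other classes. These sum to at least $2\alpha f(\alpha)-(\alpha-1)f(\alpha)\ge f(n)$. Lemma 8, with $m=\alpha$ and $Z=f(n)$, bounds the remaining cost by $7\alpha\cdot\mathrm{OPT}$. □

### D.2 The lower bound against local fits

We recall the misalignment charge of Anonymous (2026, equation (1), Proposition 13 and Assumption A2). Class $v$ has distribution $N(\mu_v,I)$. The *anchor* of a fit is the mean of its classes' means, weighted by their multiplicities. Let $z_v$ be the anchor of the last fit containing $v$. With that paper's scalar offsets applied, the head prefers a written class $v$ to a written class $v'$ on the set

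$$\big\{x:\ (\mu_v-\mu_{v'}-z_v+z_{v'})^\top x\ \ge\ \tfrac12(\|\mu_v\|^2-\|\mu_{v'}\|^2)\big\}. \tag{7}$$

The pair's *excess* is the balanced error of this rule minus the Bayes error. A query to a written class pays a constant $\ell>0$ times the sum of its excesses against the other written classes. Demand rate $r$ corresponds to one query per unit of time.

**Lemma 12 (No accidental alignment).** *On generic means, if two written classes have zero excess, their last fits were on the same set of classes.*

*Proof.* Put $\delta=\mu_v-\mu_{v'}$, and let $h$ be the right side of the inequality in (7). The norms are distinct, so $h\ne0$ and $\delta\ne0$. The Bayes rule is the likelihood-ratio halfspace $\delta^\top x\ge h$, and it is unique up to null sets. The set (7) agrees with it only if, for some $c>0$, both $\delta-z_v+z_{v'}=c\delta$ and $h=ch$. Hence $c=1$ and $z_v=z_{v'}$.

The difference of the two fits' weight vectors is then a rational affine relation among the means. By genericity it is zero, so the two vectors have the same support. □

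*Proof of Theorem 5.* On a single class of total demand at least $f(1)$, every run pays at least $f(1)=\mathrm{OPT}$. So the ratio is at least $1$, and we may assume $\alpha>64D^2$. Put $k=\alpha-1$. Then $kf(k)<f(n)$, and since $k>D^2$, doubling forces $k<n/4$.

*The instances.* All $n$ classes arrive at time $0$. Draw $v_1,\dots,v_k$ uniformly without replacement. There are $k$ consecutive stages. In stage $i$, the classes $v_1,\dots,v_i$ have rate $r$ and all others have rate $0$. Writing these $k$ classes at time $0$ shows that $\mathrm{OPT}\le f(k)$, whatever the stage lengths.

*The stage lengths.* Call the policy *clean* at a moment of stage $i$ if $v_1,\dots,v_i$ are all written and have pairwise zero excess. Call the stage *resolved* once the policy has been clean in it or has paid at least $f(i)$ in it.

If stage $i$ lasted forever, every run would resolve it in finite time. Indeed, a run with infinitely many fits pays at least $f(1)$ for each. A run with finitely many fits also has finitely many evictions, so it ends in a fixed state. That state is clean or pays at a fixed positive rate.

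We can therefore choose integer lengths, in order, so that each stage is resolved with probability at least $15/16$. The probability is over the draw and the policy's coins. The lengths depend on the policy, but not on the outcome of either source of randomness.

*The cost of a stage.* Let $U_i$ be the set of classes in the last fit containing $v_1$ that was made strictly before stage $i$. Set $U_i=\emptyset$ if there is no such fit. At a clean moment of stage $i$, Lemma 12 shows that the last fit of $v_1$ contains $v_1,\dots,v_i$. If $v_i\notin U_i$, this fit was made during stage $i$. Thus a resolved stage with $v_i\notin U_i$ costs at least $f(i)$.

*Two cases.* Suppose that, with probability at least $\frac12$, the policy makes some fit on at least $n/2$ classes. Its expected cost is then at least $f(n)/(2D)\ge kf(k)/(2D)$.

Otherwise $\Pr[\,|U_i|<n/2\,]\ge\frac12$ for every $i$. The history before stage $i$ determines $U_i$. Given that history, $v_i$ is uniform over the classes not yet drawn. When $|U_i|<n/2$, at least $n/2-k\ge n/4$ of these lie outside $U_i$. Hence $\Pr[v_i\notin U_i]\ge\frac18$, and stage $i$ costs at least $f(i)$ with probability at least $\frac1{16}$. The expected cost is at least

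$$\frac1{16}\sum_{i=1}^kf(i)\ \ge\ \frac1{16}\cdot\frac k2\,f(\lceil k/2\rceil)\ \ge\ \frac{kf(k)}{32D}.$$

In both cases, some fixed draw has ratio at least $k/(32D)\ge\alpha/(64D^2)$. □

A covering or evicting write is a local fit on the new store, combined with free evictions. The lower bound of Theorem 4 follows.

## E THE EVICTING POLICY

*Proof of Theorem 6.* The policy works in epochs, the first of which starts at the first arrival. For an epoch starting at $t_0$, let $O$ be the set of classes that have arrived by $t_0$. Let $b_k$ be the total rate of $O$ outside its $k$ fastest classes, and put

$$G(x)=\min_{0\le k\le|O|}\{f(k)+x\,b_k\}.$$

The function $G$ is continuous and nondecreasing, with $G(0)=0$. It is positive for $x>0$ and eventually equals $f(|O|)$.

The epoch ends at the first elapsed time $x>0$ at which the total demand of the classes outside $O$ reaches $G(x)$. The next epoch starts there. Each completed epoch contains an arrival, so there are finitely many epochs. Write $G_e$ for the value of $G$ when epoch $e$ ends or is cut off by the horizon.

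*Within an epoch.* Let $y_j=2^jf(1)$ for $j\ge0$. When $G$ first reaches $y_j$, the policy chooses a size $k$. If $G$ first reaches $2y_j$ at some argument $x'$, it takes a minimizer in the definition of $G(x')$. If $G$ never reaches $2y_j$, it takes $k=|O|$. It then replaces its store by the $k$ fastest classes of $O$, making no write if $k=0$.

This write and the rent on $O$ until $G$ reaches $2y_j$ together cost at most $2y_j$. In the first case they cost at most $f(k)+x'b_k=2y_j$. In the second they cost $f(|O|)<2y_j$.

While $G(x)<y_0$ we have $G(x)=xb_0$, which bounds the rent on $O$. If $y_j$ is the last level reached, the writes and the rent on $O$ total at most

$$y_0+2(y_0+\dots+y_j)<4y_j\le4G_e.$$

If no level is reached, they total at most $G_e$. The classes outside $O$ add at most $G_e$. So epoch $e$ costs at most $5G_e$.

*The comparison.* Fix any schedule of covering or evicting writes, and regard epochs as open on the left and closed on the right. In a completed epoch in which the schedule does not write, it pays all the demand outside $O$, which equals $G_e$.

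Every other epoch contains a write of the schedule or is the last epoch. Let its length be $x$. Let $k$ be the largest store size the schedule holds in it, counting the store it enters with. Its rent in the epoch is at least $x\,b_{\min\{k,|O|\}}$, so

$$G_e\le f(k)+\text{the schedule's rent in epoch }e.$$

If $k\ge1$, charge $f(k)$ to the write that created this store. That write either lies in the epoch or is the latest write before it.

A write can be charged by its own epoch. It can be charged by at most one later epoch, because that epoch contains a newer write or is the last one. Hence $\sum_eG_e$ is at most twice the schedule's cost, and the policy pays at most ten times that cost. □
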